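\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage{hyperref}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}

\title{A Short Convergence Proof for Efficient Bilevel Optimization in Meta Label Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta label correction trains a classifier together with a second model that repairs its noisy labels.
The EBOMLC method of Nguyen and Ta does so without hypergradients.
Its authors prove that the smallest squared gradient of the upper loss in the main parameters is $\mathcal{O}(1/\sqrt{T})$ after $T$ steps, and that this gradient tends to zero under diminishing learning rates.
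However, their proof estimates the two parameter updates separately and ends with an argument by contradiction on interlaced subsequences.
We prove both theorems, under the same hypotheses, more simply.
Completing one square handles the two updates together.
The cube of the gradient norm, plus a partial sum, is then a bounded monotone sequence, which gives the limit directly.
The proof invokes no convergence theorem for gradient methods.
It also shows that the meta learning rates need not be summable and that a larger main learning rate gives the rate $\mathcal{O}(T^{-2/3})$.
\end{abstract}

\section{Introduction}
Large image collections often contain wrong labels, and only a small part of them can be checked by hand.
Meta Label Correction (MLC)~\cite{zheng} uses the checked part to train a meta model, which relabels the rest for a main model.
The resulting problem is bilevel, and its hypergradients are expensive.
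Nguyen and Ta~\cite{nt} avoid them in their method EBOMLC, which combines one inner gradient step with a damped dynamic barrier.

Their convergence result has two parts.
The first is a rate for the best of $T$ iterates~\cite[Theorem~1]{nt}, and the second is a limit along the whole sequence~\cite[Theorem~2]{nt}.
Two steps account for most of the proof.
First, the change in the upper loss is split at an intermediate point and expanded into terms that are bounded one by one.
Second, oscillations of the gradient norm are excluded by a separate lemma on sequences.

In this work, we remove both steps.
The barrier term is an error in a gradient step, and the damping factor makes this error a fraction of the main gradient, up to a term of the order of the learning rate.
After completing a square, the descent of the main model pays for the error in both updates.
This gives one inequality, Lemma~\ref{lem}.
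The rate follows by division, and the limit follows from the tangent line inequality for $x^3$.
Both devices are classical in other settings, and our contribution is the short proof obtained by adapting them to this iteration.
The complete argument is in the Appendix.

\section{Related Works}
The relevant analyses fall into two groups: those of dynamic barrier methods and those of gradient methods with errors.

Dynamic barrier gradient descent is due to Gong, Liu and Liu~\cite{gong}, and BOME~\cite{bome} applies it to bilevel problems.
Cao et al.~\cite{cao} give discrete-time rates for nonconvex simple bilevel problems, and stochastic variants are studied in~\cite{ahmadi,cortild}.
These works concern other iterations and other measures of stationarity.
The closest work is~\cite{nt} itself, which contains the only earlier proof for EBOMLC that we know.
The two elementary bounds in Eq.~\eqref{eq:basic} come from its appendix and are derived again here.
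A similar bound on the multiplier is~\cite[Lemma~5.2]{cao}.

Among gradient methods with errors, Bertsekas and Tsitsiklis~\cite{bt} prove that the gradient tends to zero under general conditions.
Ajalloeian and Stich~\cite[Sec.~4.1]{as} give a descent inequality for errors with a relative and an absolute part, with a single learning rate.
Lemma~\ref{lem} adapts that standard calculation to two learning rates.

To pass from a weighted sum of squared gradients to a limit, \cite{nt} uses a lemma that also appears in MW-Net~\cite{shu} and in Mairal~\cite[Lemma~A.5]{mairal}.
Orabona~\cite{orabona} simplifies the argument of~\cite{bt}, and Li and Milzarek~\cite{lm} give an abstract version.
These proofs assume that the gradient norm crosses an interval infinitely often and reach a contradiction.
Those of~\cite{bt,orabona,lm} also allow stochastic noise, which is absent here.
A direct argument with the squared gradient norm is given in~\cite[Corollary~4.12]{bcn}, but it needs an extra hypothesis involving the Hessian.
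We take the idea of using the cube from control theory.
Tao~\cite{tao} shows directly that a function in $L^2(0,\infty)$ with bounded derivative tends to zero; see also~\cite[Sec.~2]{fw}.
Our last step is a discrete, one-sided form of that argument.

\section{Background}
\subsection{Meta Label Correction}
Let $w$ be the parameters of the main model and $\alpha$ those of the meta model.
The lower loss $G(w,\alpha)$ measures the fit of the main model to the corrected labels on the noisy data.
The upper loss $\F(w,\alpha)$ measures the fit of a mixture of the two models on the clean data.
Their particular forms play no role in the theorems.
All norms are Euclidean, and $\nabla=(\nabla_w,\nabla_\alpha)$.

\subsection{The EBOMLC Update}
Fix $\delta>0$ and $\xi\in(0,1)$.
Write $z^t=(w^t,\alpha^t)$, where $z^1$ is arbitrary.
Let $\eta_t\ge0$ and $\gamma_t\ge0$ be the main and meta learning rates, denoted $\eta_w^{(t)}$ and $\eta_\alpha^{(t)}$ in~\cite{nt}.
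The inner step is
\begin{equation*}
w^t_{(1)}=w^t-\eta_t\nabla_wG(z^t).
\end{equation*}
The gradient of the gap $\Q=G(w,\alpha)-G(w_{(1)},\alpha)$ is taken, as in the proof of~\cite[Lemma~2]{nt}, to be
\begin{equation}
q_t=(q_t^w,q_t^\alpha)=\nabla G(w^t,\alpha^t)-\nabla G(w^t_{(1)},\alpha^t).
\label{eq:q}
\end{equation}
Section~\ref{sec:conv} discusses other conventions.
The multiplier and the barrier term are
\begin{align}
\bar\beta_t&=\max\left(\delta-\frac{\langle\nabla_w\F(z^t),q_t^w\rangle}{\|q_t\|^2},\,0\right),\label{eq:beta}\\
e_t&=(e_t^w,e_t^\alpha)=\xi\bar\beta_tq_t.\nonumber
\end{align}
If $q_t=0$, we set $\bar\beta_t=0$; every finite value gives the same $e_t$.
The parameters are updated by
\begin{equation}
\begin{aligned}
w^{t+1}&=w^t-\eta_t\big(\nabla_w\F(z^t)+e_t^w\big),\\
\alpha^{t+1}&=\alpha^t-\gamma_t\big(\nabla_\alpha\F(z^t)+e_t^\alpha\big).
\end{aligned}
\label{eq:update}
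\end{equation}
Throughout, we abbreviate
\begin{equation*}
u_t=\|\nabla_w\F(z^t)\|,\qquad v_t=\|\nabla_\alpha\F(z^t)\|.
\end{equation*}

\section{Motivation}
The proof in~\cite{nt} passes through the point $(w^{t+1},\alpha^t)$ and arrives at
\begin{align*}
\F(z^{t+1})-\F(z^t)\le{}&-\Big((1-\xi)\eta_t-\frac L2\eta_t^2\Big)u_t^2\\
&+\mathcal{K}_1\gamma_t+\mathcal{K}_2\gamma_t^2+\mathcal{K}_3\eta_t^2,
\end{align*}
where $L$ is the smoothness constant.
The constants $\mathcal{K}_1$ and $\mathcal{K}_2$ arise because the entire meta update is counted as a loss.
Yet the two lines of Eq.~\eqref{eq:update} have the same form, so one estimate should serve for both.
The constant $\mathcal{K}_3$ collects, among other terms, the cross terms between the gradient and the barrier term.
These can be made to cancel, so they need no estimate.

For the limit, one knows that $\sum_t\eta_tu_t^2$ is finite and that $u_t$ changes by $\mathcal{O}(\eta_t)$ in a step.
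The resulting bounds on the decrease of $u_t$ and $u_t^2$ are of order $\eta_t$ and $\eta_tu_t$, and neither is known to be summable.
For $u_t^3$ the bound is of order $\eta_tu_t^2$, which is exactly the summable quantity.

\section{Method}
\subsection{Two Steps of the Proof}
\subsubsection{One square for both updates}
Consider a block of parameters with gradient $a$, error $b$ and learning rate $s\le1/L$.
Its contribution to the usual quadratic upper bound on the change of $\F$ is at most $\frac s2(\|b\|^2-\|a\|^2)$.
When $\gamma_t\le\eta_t$, the errors of the two blocks therefore cost at most $\frac{\eta_t}{2}\|e_t\|^2$ together.
Since $\|e_t\|^2\le\xi u_t^2+\mathcal{O}(\eta_t^2)$, the gain $\frac{\eta_t}{2}u_t^2$ covers this cost up to $\mathcal{O}(\eta_t^3)$.

\subsubsection{A monotone sequence}
If $u_t-u_{t+1}\le K\eta_t$ for all $t$, then $u_t^3+3K\sum_{j<t}\eta_ju_j^2$ is nondecreasing.
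It is also bounded, so $u_t$ has a limit and oscillations do not have to be considered.

\subsection{Theoretical Analysis}
The three assumptions and two theorems below are those of~\cite{nt}, with the constant in the first theorem made explicit.

\begin{assumption}[Smoothness]\label{a1}
Both $\F$ and $G$ are differentiable, and there is $L>0$ such that $\nabla\F$ and $\nabla G$ are $L$-Lipschitz in $(w,\alpha)$.
\end{assumption}

\begin{assumption}[Boundedness]\label{a2}
The quantities $|\F|$, $|G|$, $\|\nabla\F\|$ and $\|\nabla G\|$ are everywhere at most a constant $M$.
\end{assumption}

We put $B=\xi\delta LM/(1-\xi)$.

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1} and~\ref{a2} hold.
Given a horizon $T$, take $\gamma_t=c/T$ and $\eta_t=C/\sqrt T$, where $c,C>0$, $c/T<1$ and $C/\sqrt T<\min((1-\xi)/L,1)$.
Then
\begin{equation*}
\min_{1\le t\le T}\|\nabla_w\F(w^t,\alpha^t)\|^2\le\frac{H}{\sqrt T},
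\end{equation*}
where
\begin{equation*}
H=\frac{4M}{(1-\xi)C}+B^2C+\frac{cM^2}{C}.
\end{equation*}
\end{theorem}

Theorem~\ref{t1} concerns the best iterate of a finite run.
The statement about the whole sequence uses diminishing learning rates.

\begin{assumption}[Learning Rates]\label{a3}
For every $t\ge1$ we have $\gamma_t<\eta_t<\min((1-\xi)/L,1)$, and
\begin{equation*}
\sum_{t\ge1}\eta_t=\infty,\qquad\sum_{t\ge1}\eta_t^2<\infty,\qquad\sum_{t\ge1}\gamma_t<\infty.
\end{equation*}
\end{assumption}

\begin{theorem}\label{t2}
Under Assumptions~\ref{a1}--\ref{a3},
\begin{equation*}
\lim_{t\to\infty}\|\nabla_w\F(w^t,\alpha^t)\|=0.
\end{equation*}
\end{theorem}

\section{Analysis}
\subsection{Comparison with the Earlier Proof}
Table~\ref{tab} lists the differences.
Both proofs use the quadratic upper bound for smooth functions, the two bounds in Eq.~\eqref{eq:basic}, a telescoping sum and a bound on the step length.
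The remaining work in~\cite{nt} is replaced by the completed square in Eq.~\eqref{eq:square} and the convexity of $x^2$ and $x^3$ on $[0,\infty)$.
One could shorten the earlier text by citing~\cite{mairal} or~\cite{lm} for the limit, but the crossing argument would then remain inside the citation.
Here it is not used at all.

\begin{table}[t]
\centering
\caption{Steps in the two proofs.}
\label{tab}
\begin{tabularx}{\columnwidth}{@{}lYY@{}}
\toprule
\textbf{Step}&\textbf{Nguyen and Ta~\cite{nt}}&\textbf{This paper}\\
\midrule
Smoothness&Used twice, through an intermediate point&Used once\\
Meta update&Separate estimate&Same estimate as the main update\\
Cross terms&Expanded and bounded&Cancel\\
Remainders&$\gamma_t$, $\gamma_t^2$ and $\eta_t^2$&$\eta_t^3$\\
Limit&Contradiction with two interlaced index sequences&One bounded monotone sequence\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{The Effect of the Learning Rates}
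Under Assumptions~\ref{a1} and~\ref{a2}, the same proof gives three further statements.

First, take $\gamma_t\le\eta_t=CT^{-1/3}\le1/L$.
Dividing Eq.~\eqref{eq:main} by $CT^{2/3}$ gives
\begin{equation*}
\min_{1\le t\le T}u_t^2\le\left(\frac{4M}{(1-\xi)C}+B^2C^2\right)T^{-2/3}.
\end{equation*}

Second, the proof of Theorem~\ref{t2} uses Assumption~\ref{a3} only through
\begin{equation}
\gamma_t\le\eta_t\le\min\Big(\frac1L,1\Big),\quad\sum_t\eta_t=\infty,\quad\sum_t\eta_t^3<\infty.
\label{eq:weak}
\end{equation}
Hence the meta learning rates need not be summable.

Third, suppose that Eq.~\eqref{eq:weak} holds and that $\gamma_t\ge\kappa\eta_t$ for a constant $\kappa>0$.
Then Eq.~\eqref{eq:main} gives $\sum_t\eta_t\|\nabla\F(z^t)\|^2<\infty$.
The argument from Eq.~\eqref{eq:step} onward, with $\|\nabla\F(z^t)\|$ in place of $u_t$, shows that the gradient in both $w$ and $\alpha$ tends to zero.

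\subsection{The Effect of the Convention for $\nabla\Q$}\label{sec:conv}
The proof uses Eq.~\eqref{eq:q} only through $\|q_t\|\le LM\eta_t$.
If $G$ is twice continuously differentiable, one may instead apply the full chain rule through $w_{(1)}$.
This adds $\eta_t\nabla^2G(z^t)\big(\nabla_wG(w^t_{(1)},\alpha^t),0\big)$ to $q_t$.
The added vector has norm at most $LM\eta_t$, so all our results hold with $2B$ in place of $B$.

Treating $w_{(1)}$ as a constant gives $q_t^w=\nabla_wG(z^t)$.
This is not the iteration analyzed in~\cite{nt}, and the theorems fail for it.
Indeed, take a scalar $w$ with $\F=\xi\delta\sin w$, $G=-(1-\xi)\sin w$ and $w^1=0$.
At $w=0$ we get $\bar\beta_t=\delta/(1-\xi)$ and $e_t^w=-\xi\delta=-\nabla_w\F$.
Thus $w^t=0$ and $u_t=\xi\delta$ for all $t$.

\subsection{Limitations}
Like the proof in~\cite{nt}, ours concerns Eq.~\eqref{eq:update} with exact gradients.
Neither covers the minibatches, momentum or Adam steps used in the experiments of that paper.
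The conclusions are about stationarity of $\F$.
They do not assert that the iterates converge or that they solve the bilevel problem.

\section{Conclusion}
We have derived both convergence theorems for EBOMLC from one descent inequality and one monotone sequence.
Treating the two updates alike shortens the proof and also allows a wider range of learning rates.
A natural next question is the minibatch iteration, where the multiplier depends nonlinearly on the sampled gradients.

\appendix
We prove one lemma and then deduce the two theorems.
Recall that $u_t=\|\nabla_w\F(z^t)\|$, $v_t=\|\nabla_\alpha\F(z^t)\|$ and $(1-\xi)B=\xi\delta LM$.

\subsection{Lemma}
\begin{lemma}\label{lem}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\gamma_t\le\eta_t\le1/L$ for $1\le t\le T$.
Then, for these $t$,
\begin{equation}
\|e_t\|\le\xi u_t+(1-\xi)B\eta_t,
\label{eq:error}
\end{equation}
and
\begin{equation}
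\sum_{t=1}^T\big(\eta_tu_t^2+\gamma_tv_t^2\big)\le\frac{4M}{1-\xi}+B^2\sum_{t=1}^T\eta_t^3.
\label{eq:main}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The inner step has length at most $M\eta_t$.
The Lipschitz bound in Eq.~\eqref{eq:q} and the Cauchy--Schwarz inequality in Eq.~\eqref{eq:beta} therefore give
\begin{equation}
\|q_t\|\le LM\eta_t,\qquad\bar\beta_t\|q_t\|\le u_t+\delta\|q_t\|,
\label{eq:basic}
\end{equation}
which proves Eq.~\eqref{eq:error}.

Integrating the $L$-Lipschitz gradient along a segment gives $\F(z+d)-\F(z)\le\langle\nabla\F(z),d\rangle+\frac L2\|d\|^2$.
For the step in Eq.~\eqref{eq:update}, the right side is a sum over the blocks $w$ and $\alpha$.
A block with gradient $a$, error $b$ and rate $s$ moves by $-s(a+b)$.
Since $Ls^2\le s$, it contributes at most
\begin{equation}
-s\langle a,a+b\rangle+\frac s2\|a+b\|^2=\frac s2\big(\|b\|^2-\|a\|^2\big).
\label{eq:square}
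\end{equation}
By Eq.~\eqref{eq:error} and convexity, $\|e_t\|^2\le\xi u_t^2+(1-\xi)B^2\eta_t^2$.
Adding the two blocks and using $\gamma_t\le\eta_t$, we obtain
\begin{align*}
2\big(\F(z^{t+1})-\F(z^t)\big)&\le\eta_t\|e_t\|^2-\eta_tu_t^2-\gamma_tv_t^2\\
&\le(1-\xi)\big(B^2\eta_t^3-\eta_tu_t^2-\gamma_tv_t^2\big).
\end{align*}
Summing over $t$ and using $|\F|\le M$ gives Eq.~\eqref{eq:main}.
\end{IEEEproof}

\subsection{Proof of Theorem 1}
\begin{IEEEproof}
Write $\eta=C/\sqrt T<1$ and $\gamma=c/T$.
If $\gamma>\eta$, then $u_1^2\le M^2\gamma/\eta=cM^2/(C\sqrt T)\le H/\sqrt T$.
Otherwise Lemma~\ref{lem} applies, and dividing Eq.~\eqref{eq:main} by $T\eta=C\sqrt T$ gives
\begin{equation*}
\min_{1\le t\le T}u_t^2\le\frac{4M}{(1-\xi)C\sqrt T}+B^2\eta^2.
\end{equation*}
This is at most $H/\sqrt T$ because $\eta^2\le\eta$.
\end{IEEEproof}

\subsection{Proof of Theorem 2}
\begin{IEEEproof}
Since $\eta_t\le1$, the series $\sum_t\eta_t^3$ converges.
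Lemma~\ref{lem} then gives $\sum_t\eta_tu_t^2<\infty$ and $\|e_t\|\le M+B$.
Put $K=L(2M+B)$.
By Assumption~\ref{a1}, Eq.~\eqref{eq:update} and $\gamma_t\le\eta_t$,
\begin{equation}
u_t-u_{t+1}\le L\|z^{t+1}-z^t\|\le K\eta_t.
\label{eq:step}
\end{equation}
The function $x^3$ is convex on $[0,\infty)$, so
\begin{equation*}
u_t^3-u_{t+1}^3\le3u_t^2(u_t-u_{t+1})\le3K\eta_tu_t^2.
\end{equation*}
Thus $u_t^3+3K\sum_{j<t}\eta_ju_j^2$ is nondecreasing.
It is bounded, since $u_t\le M$ and the series converges.
Hence it converges, and so does $u_t$.
The limit of $u_t$ is zero because $\sum_t\eta_tu_t^2<\infty$ and $\sum_t\eta_t=\infty$.
\end{IEEEproof}

\end{document}
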